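# On the integrality gap for densest k-subgraph when k is large

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Seltser studied a semidefinite relaxation of the densest $k$-subgraph problem on $n$-vertex graphs. They bounded its integrality gap by roughly $n/k$, and gave an example whose gap is about the square root of this bound. We construct examples that come much closer to the bound while $n/k$ is still polynomial in $n$. For every sufficiently small fixed $\epsilon>0$, for large $n$ and $k=\lfloor n^{1-\epsilon}\rfloor$, the gap is at least $(n/k)^{1-\eta}$, where $\eta=2^{-(\log 1/\epsilon)^{1/3-o(1)}}$ as $\epsilon\to 0$. The examples survive the addition of all inequalities valid for $0/1$ vectors that involve at most $(n/k)^{\eta/26}$ vertices.

Some loss in the exponent is necessary: for the same $k$ the gap is always $O((n/k)^{1-\epsilon/3})$. The same proof shows that the gap is $O(n^{1/3})$ for every $k$, so the example of Feige and Seltser is optimal up to logarithmic factors.

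## 1 Introduction

In the *Densest k-subgraph* (*DkS*) problem we are given a simple graph on $n$ vertices and an integer $k$, and we look for $k$ vertices that span as many edges as possible. A relaxation of the problem gives an efficiently computable upper bound on the optimum. The largest ratio between this bound and the optimum is the *integrality gap* of the relaxation.

Feige and Seltser [9] considered a semidefinite program (SDP) for *DkS*. Following an approach of Goemans, they showed that its gap is at most roughly $n/k$. They also showed that on random graphs with $k\simeq n^{1/3}$ the gap is $\tilde\Omega(n^{1/3})$, which is about $\sqrt{n/k}$.

Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan [4, Section 6.3] bounded the value of essentially the same program on random graphs of degree $D$ by $O(k\sqrt D+k^2D/n)$. So on such graphs the gap is $O(\sqrt{n/k})$. For $k>\sqrt n$ this is better than the guarantee of their combinatorial algorithm, and one may ask whether the SDP does as well on all graphs.

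Polynomial gaps are known for stronger semidefinite programs [5, 10], and for Sherali–Adams linear programs over a wide range of parameters [7]. They are based on random instances. We know of no earlier semidefinite gap that exceeds $\sqrt{n/k}$ by a polynomial factor when $n/k$ is polynomial in $n$.

Two other subjects are related to our work.

- *Small-set expansion* concerns the fraction of edges that leave a small set in a regular graph. When $n/k$ is constant or grows very slowly, noisy hypercubes give gaps close to $n/k$, by the method of Khot and Vishnoi [11]. The *short code* of Barak, Gopalan, Håstad, Meka, Raghavendra and Steurer [2] is a smaller substitute for the hypercube. We use many copies of a short code of constant size, and a vector solution of the Khot–Vishnoi type.

- *Products of codes* concern the distance of the space spanned by coordinatewise products of codewords. Randriambololona [14] constructed good binary codes whose squares are good. To tie our short codes together we need products of $d$ codewords, with explicit dependence on $d$. We prove the required statement in Section 3.

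Our goal is to find how far the bound $n/k$ can be improved when $k=\lfloor n^{1-\epsilon}\rfloor$, with $\epsilon$ fixed and $n$ large.

Our main result (Theorem 4.1) is an example. For every sufficiently small $\eta>0$, the gap is at least $(n/k)^{1-\eta}$ once $1/\epsilon$ exceeds a certain quasi-polynomial function of $1/\eta$. In particular, the bound $\sqrt{n/k}$ for random graphs is far from true in the worst case. Triangle inequalities and other local constraints do not help.

We also show (Theorem 2.1) that a gap of $(n/k)^{1-\eta}$ requires $1/\epsilon\geq 1/(3\eta)$. Thus the value of $1/\epsilon$ at which this gap appears lies between a linear and a quasi-polynomial function of $1/\eta$. We do not know whether it is polynomial.

All logarithms are to base 2, and $r$ always denotes $n/k$.

## 2 The semidefinite program

### 2.1 The relaxation

Let $G$ have vertex set $[n]$ and a nonempty edge set $E$, and let $2\le k\le n$. Write $\mathrm{OPT}$ for the number of edges in a densest $k$-vertex subgraph. The program of [9] maximizes $\sum_{\{i,j\}\in E}U_{ij}$ over symmetric positive semidefinite matrices $U$, subject to

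$$0\le U_{ij}\le 1,\qquad \sum_i U_{ii}=k,\qquad \sum_j U_{ij}=kU_{ii}\quad\text{for all } i. \tag{SDP}$$

Let $\mathrm{gap}(n,k)$ be the maximum, over all such $G$, of the value of this program divided by $\mathrm{OPT}$.

### 2.2 Upper bound

We count walks, as in [8], and compare traces of matrix powers, as in [1].

Fix a feasible $U$ and put $\Delta=\mathrm{OPT}/k$. Let $e(S,T)$ be the number of adjacent ordered pairs in $S\times T$. By averaging, a set of $t\ge k$ vertices spans at most $2\Delta t^2/k$ edges. In particular, a set of at most $2k$ vertices spans at most $8\Delta k$ edges. Splitting $T$ into parts of size at most $k$, we get

$$e(S,T)\le 16\Delta(|T|+k)\qquad\text{whenever } |S|\le k. \tag{1}$$

We first set aside two small sets of vertices.

1. As long as possible, remove a set $S$ of at most $2k$ remaining vertices that spans more than $6\Delta|S|$ edges. Let $Z_1$ be the union of the removed sets. Then $|Z_1|<k$. Otherwise, at some stage the union would have size $t$ with $k\le t<3k$, and would span more than $6\Delta t>2\Delta t^2/k$ edges.

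2. Let $Z_2$ be the set of vertices whose degree in $G$ exceeds $32\Delta r$. By (1) with $T=[n]$, we have $|Z_2|<k$.

Since $U_{ij}\le\sqrt{U_{jj}}$, the edges that touch $Z_a$ contribute to the objective at most

$$\int_0^1 e\big(Z_a,\{j:\sqrt{U_{jj}}>\lambda\}\big)\,d\lambda\le 16\Delta\Big(\sum_j\sqrt{U_{jj}}+k\Big)\le 32\sqrt r\cdot\mathrm{OPT}. \tag{2}$$

Delete these edges for $a=1,2$. Let $B$ be the adjacency matrix of the remaining graph, divided by $32\Delta$. Its row sums are at most $r$. Writing $1_S$ for the indicator vector of $S$, we have

$$1_S^{\top}B1_T\le |S|+|T|\qquad\text{whenever } |S|\le k. \tag{3}$$

This follows from the choice of $Z_1$ if $|T|\le k$, and from (1) if $|T|>k$.

**Claim 2.1** *For $j\ge1$ and $|S|\le k$, the entries of any column of $B^j$ in the rows $S$ sum to at most $|S|+2jr^{j-1}$.*

**Proof:** For $j=1$ use (3). Suppose the claim holds for $j$, and let $v$ be a column of $B^j$. Its entries are nonnegative and sum to at most $r^j$. With $T_\lambda=\{i:v_i>\lambda\}$,

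$$1_S^{\top}Bv=\int_0^\infty 1_S^{\top}B1_{T_\lambda}\,d\lambda .$$

Let $\lambda_0$ be the least $\lambda\ge1$ with $|T_\lambda|\le k$. By (3), the integrand is at most $|S|+|T_\lambda|$ for $\lambda<1$, and at most $2|T_\lambda|$ for $1\le\lambda<\lambda_0$. These two ranges contribute at most $|S|+2r^j$.

For $\lambda\geq\lambda_0$ we bound the integrand by $r|T_\lambda|$. By the inductive hypothesis, this range contributes at most

$$r\sum_{i\in T_{\lambda_0}}(v_i-1)\le 2jr^j.$$

The total is at most $|S|+2(j+1)r^j$. ■

Let $\ell\ge2$ be even. By symmetry,

$$\mathrm{tr}(B^\ell U)\le 2\sum_{i:\,U_{ii}>0}U_{ii}\sum_{j:\,U_{jj}\le U_{ii}}(B^\ell)_{ij}\frac{U_{ij}}{U_{ii}} .$$

In each inner sum the weights $U_{ij}/U_{ii}$ lie in $[0,1]$ and total at most $k$. They are therefore a convex combination of indicators of sets of size at most $k$. Claim 2.1 gives $\mathrm{tr}(B^\ell U)\le k(2k+4\ell r^{\ell-1})$.

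In an orthonormal eigenbasis of $B$, the diagonal of $U/k$ is a probability distribution. By Jensen's inequality,

$$\mathrm{tr}(BU)\le k(2k+4\ell r^{\ell-1})^{1/\ell}\le 4k\max(k^{1/\ell},r^{1-1/\ell}).$$

The remaining edges contribute exactly $16\Delta\,\mathrm{tr}(BU)$ to the objective. Adding (2) for both sets, we obtain:

**Theorem 2.1** *For every even $\ell\ge2$ and all $2\le k\le n$,*

$$\mathrm{gap}(n,k)\le128\max\big(k^{1/\ell},(n/k)^{1-1/\ell}\big).$$

**Corollary 2.1** *If $n/k\ge n^\epsilon$ with $0<\epsilon<1$, then $\mathrm{gap}(n,k)\le128(n/k)^{1-\epsilon/3}$. For every $k$, $\mathrm{gap}(n,k)\le128n^{1/3}$.*

**Proof:** For the first statement take the least even $\ell\ge1/\epsilon$. Then $k\le r^{\ell-1}$ and $\ell\le3/\epsilon$.

For the second, take $\ell=2$ when $n^{1/3}\le k\le n^{2/3}$, and let $\ell\to\infty$ when $k>n^{2/3}$. When $k<n^{1/3}$, note that the value of the SDP is at most $\min(|E|,\binom k2)$, whereas $\mathrm{OPT}\ge\min(|E|,\lfloor k/2\rfloor)$. So the gap is at most $k$. ■

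## 3 Codes that can be multiplied many times

### 3.1 A code over a large field

We evaluate functions at the supersingular points of a modular curve, an idea that goes back to Ihara and to Tsfasman, Vlăduţ and Zink [16]. Our curves come from Drinfeld modules of high rank, as in [3]. The use of reciprocals of torsion points, and of a $2$-group acting on their products, is modelled on work of Pink [13]. The proof needs only basic facts about function fields [15].

**Lemma 3.1** *Let $s\ge4$, $q=2^s$ and $\theta=s/(q/2-1)$. For every real $N^*\ge2^{s^2}$ there are an integer $N$ with $2^{-s^2}N^*<N\le N^*$ and a linear code $C\subseteq\mathbb F_q^N$ such that:*

1. *$\dim C\ge2^{-s^2}N$.*
2. *If a polynomial over $\mathbb F_q$ of total degree at most $D$ is applied coordinatewise to codewords of $C$, then the result either is zero or has at most $D\theta N$ zero coordinates.*

**Proof:** Let $F$ be the algebraic closure of $\mathbb F_2$, and let $K=F(z)$. Consider the additive polynomial

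$$\varphi(x)=x+zx^{q/2}+x^q .$$

Its $j$th iterate $\varphi^j$ is monic over $F[z]$ and has derivative 1. So its roots form an $\mathbb F_2$-space $T_j$ of size $q^j$, and $L_j=K(T_j)$ is a Galois extension of $K$. Here $L_0=K$.

Fix a basis $t_1,\dots,t_s$ of $T_1$, and for $j\geq 1$ let

$$Y_j=\{(y_1,\dots,y_s):\ \varphi^{j-1}(y_i)=t_i\text{ for all } i\}.$$

The map $\varphi^{a-1}$ induces an isomorphism from $T_a/T_{a-1}$ to $T_1$. Hence for each $y\in Y_j$, the elements $\varphi^a(y_i)$ with $0\le a<j$ form a basis of $T_j$. It follows that $L_j=K(y_1,\dots,y_s)$. Since $\varphi(y_i)\in L_{j-1}$, we also get $[L_j:L_{j-1}]\le q^s=2^{s^2}$.

*The degrees are unbounded.* Take a nonarchimedean absolute value on the algebraic closure of $K$ that is trivial on $F$ and has $|z|>1$. Write $|y|=|z|^{c(y)}$, and let $c^*=-1/(q/2-1)$. The Newton polygon of $\varphi$ gives a root with $c=2/q$.

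If $c^*<c(y)\le1$, then the Newton polygon of $\varphi(x)-y$ has a side joining the terms $y$ and $zx^{q/2}$. So $y$ has a preimage $y'$ with $c(y')=2(c(y)-1)/q$, that is,

$$c(y')-c^*=\tfrac2q\,(c(y)-c^*).$$

Thus the values of $c$ on $\bigcup_jT_j$ accumulate at $c^*$. This cannot happen in a finite extension of $K$, where the valuation is discrete.

We can therefore fix $j\ge1$ such that $N=[L_j:K]$ lies in the required range. Let $W$ be the $F$-span of the functions

$$f_y=\frac1{y_1y_2\cdots y_s},\qquad y\in Y_j .$$

*The space $W$ is large.* Let $P=\mathrm{Gal}(L_j/L_1)$. This group acts faithfully on $T_j$ and trivially on each $T_a/T_{a-1}$, so it is a $2$-group. It acts freely on $Y_j$, because each $y\in Y_j$ generates $L_j$.

The polynomial $\varphi^{j-1}(x)+t_i$ has linear coefficient 1, so the reciprocals of its roots sum to $1/t_i$. Hence

$$\sum_{y\in Y_j}f_y=\frac1{t_1\cdots t_s}\ne0 .$$

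Some orbit therefore has a nonzero sum, say $\sum_{\sigma\in P}\sigma f_y\ne0$.

The $F$-linear relations among the functions $\sigma f_y$ form a left ideal of $F[P]$. A nonzero representation of a $2$-group in characteristic 2 has a nonzero fixed vector. So this ideal, if nonzero, would contain $\sum_\sigma\sigma$, which we have just excluded. The functions $\sigma f_y$ are thus independent, and $\dim W\ge|P|\ge2^{-s^2}N$.

*Its functions have few poles.* Consider the absolute value at any place of $L_j$. If $0<|y|<\max(1,|z|)^{c^*}$, then $|\varphi(y)|=|y|$, so no iterate of $\varphi$ sends $y$ to zero. Hence every nonzero $y\in T_j$ has $|y|\ge\max(1,|z|)^{c^*}$, and every $f\in W$ satisfies $|f|\le\max(1,|z|)^\theta$.

A polynomial of degree at most $D$ in members of $W$ is then bounded by $\max(1,|z|)^{D\theta}$. The function $z$ has $N$ poles, counted with multiplicity. So such a polynomial has at most $D\theta N$ poles, and if it is a nonzero function, it has at most $D\theta N$ zeros.

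*The code.* The polynomial $\varphi^j$ remains separable at $z=0$, so this place is unramified in $L_j$ and has $N$ distinct places above it. Let $\bar C\subseteq F^N$ be the space of evaluations of $W$ at these places. Since $\theta<1$, evaluation is injective.

At each of these places, $y_i^q$ and $y_i+\varphi(y_i)$ have the same value. Moreover, $(y_i+\varphi(y_i))_i$ again belongs to $Y_j$. So $\bar C$ is preserved by raising all coordinates to the $q$th power. Its reduced row echelon basis is unique, and therefore has entries in $\mathbb F_q$. The $\mathbb F_q$-span $C$ of this basis has both required properties. ■

### 3.2 Binary polynomials

We pass to $\mathbb F_2$ by rotating Frobenius exponents, as was done for degree two in [14]. Given $d\ge2$, put

$$u=10\lceil\log d\rceil,\qquad s=du,$$

and take $C$ from Lemma 3.1. Let $m\geq1$ and $M=sm$, and identify $\mathbb F_q^m$ with $\mathbb F_2^M$. A tuple $c\in C^m$ has a symbol $c_a\in\mathbb F_2^M$ in each position $a\in[N]$.

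Let $R$ be the space of functions $\mathbb F_2^M\to\mathbb F_2$ of degree at most $d$. Let $R^*$ be its dual, and let $e_\xi\in R^*$ be evaluation at the point $\xi$. Define

$$X=\{(e_{c_1},\dots,e_{c_N}):c\in C^m\},\qquad V=\mathrm{span}_{\mathbb F_2}X\subseteq(R^*)^N .$$

We call the $N$ components of a vector in $V$ its *blocks*. Distinct tuples $c$ give distinct vectors, so

$$\log|X|\ge2^{-s^2}MN,\qquad \log|V|\le(M+1)^dN. \tag{4}$$

**Lemma 3.2** *A nonzero vector of $V$ has fewer than $N/2$ zero blocks.*

**Proof:** Let $v$ be the sum of the vectors corresponding to a set $S\subseteq C^m$. The $\mathbb F_2$-linear maps from $\mathbb F_q$ to itself are spanned over $\mathbb F_q$ by the maps $x\mapsto x^{2^e}$. So the $\mathbb F_q$-span of $R$ equals the span of the following functions on $\mathbb F_q^m$:

$$\mu(\xi)=\prod_{i=1}^{d'}\xi_{b_i}^{\,2^{e_i}},\qquad 0\le d'\le d,\quad b_i\in[m],\quad e_i\in\mathbb Z/s\mathbb Z .$$

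Thus $v_a=0$ if and only if $\sum_{c\in S}\mu(c_a)=0$ for every such $\mu$.

Fix $\mu$. Squaring this sum adds 1 to every $e_i$, and does not change the positions at which the sum vanishes. Among at most $d$ residues modulo $s$ there is a cyclic gap of length at least $u$. So we may assume that $0\le e_i\le s-u$ for all $i$. Then $\mu$ has degree at most $D=d2^{s-u}$, and

$$D\theta\le4d^2u\,2^{-u}<\tfrac12 .$$

If $v$ has at least $N/2$ zero blocks, Lemma 3.1 shows that the sum vanishes in every position. This holds for every $\mu$, so $v=0$. ■

## 4 A large integrality gap

Let $p$ be a sufficiently large power of 2. We aim at a gap of $r^{1-13/p}$. In Section 3.2 take

$$d=2\log p,\qquad m=p^32^{2s^2},\qquad N^*=\frac{\log r}{p^3},$$

and put $\beta=(M+1)^d$. The numbers $d,s,m,M,\beta$ depend only on $p$. Throughout this section we assume that $r$ is sufficiently large in terms of $p$, and that

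$$r\le n^{1/(2\beta+2)} . \tag{5}$$

By (4) and the bounds on $N$ in Lemma 3.1,

$$|X|\ge r,\qquad|V|\le r^\beta,\qquad(2p^p)^N\le2^{p^2N}\le r^{1/p}. \tag{6}$$

### 4.1 A weighted graph

Let $\Gamma$ be the dual space of $V$. Its characters are $\chi_v(g)=(-1)^{g(v)}$, for $v\in V$.

Choose uniformly a position $a\in[N]$ and an affine subspace $H\subseteq\mathbb F_2^M$ of codimension $d$. The indicator $1_H$ belongs to $R$, so $v\mapsto v_a(1_H)$ is an element of $\Gamma$. We call it a *random step*. Let $\omega(v)=\Pr[v_a(1_H)=1]$.

Let $\nu$ be the distribution of a sum of independent random steps, whose number is Poisson with mean $2p\ln r$. Then

$$\hat\nu(v):=\mathbb E_{g\sim\nu}\chi_v(g)=r^{-4p\,\omega(v)} .$$

We think of $\nu(x+y)$ as the weight of the edge between $x$ and $y$. Every $v\in X$ has $\omega(v)=2^{-d}=p^{-2}$, so

$$\hat\nu(v)=r^{-4/p}\qquad\text{for all } v\in X. \tag{7}$$

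We shall show that small sets span little weight, in spite of these large eigenvalues. Define the *length* $|w|$ of $w\in R^*$ as the least number of evaluations whose sum is $w$. We use three known facts, which also underlie the short code [2].

- **(a)** The dual of the Reed–Muller code $R$ consists of the functions of degree at most $M-d-1$, and has minimum distance $2^{d+1}$. So no nonempty set of fewer than $2^{d+1}=2p^2$ distinct evaluations sums to zero.

- **(b)** [6, Theorem 1] There is an absolute constant $\epsilon_1>0$ with the following property. If $f:\mathbb F_2^M\to\mathbb F_2$ has relative distance $\delta$ from the functions of degree at most $j$, then its sum over a random affine subspace of dimension $j+1$ is 1 with probability at least $\min(2^j\delta,\epsilon_1)$.

- **(c)** (Bonami's inequality, see [12, Theorem 9.21].) A real multilinear polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_p\le(p-1)^{D/2}\|f\|_2$.

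Write $w=\sum_\xi f(\xi)e_\xi$. By (a), $|w|$ is the Hamming distance of $f$ from the functions of degree at most $M-d-1$. So (b), with $j=M-d-1$, gives

$$\Pr_H[w(1_H)=1]\ge\min\Big(\frac{|w|}{2p^2},\epsilon_1\Big). \tag{8}$$

Norms and inner products on $\Gamma$ are taken with respect to the uniform probability measure.

**Lemma 4.1** *If $h:\Gamma\to[0,1]$ has mean $\mu$, then*

$$\mathbb E_{x\in\Gamma,\ g\sim\nu}\,[h(x)h(x+g)]\le\frac{\mu}{r}+r^{1/p}\mu^{2-2/p}.$$

**Proof:** The left side equals $\sum_v\hat\nu(v)\langle h,\chi_v\rangle^2$. For $v\in V$ let $\Lambda(v)=\{a:|v_a|\le p\}$.

Suppose first that $|\Lambda(v)|<N/2$. Since $p$ is large, (8) gives $\omega(v)\ge1/(4p)$, and so $\hat\nu(v)\le1/r$. By Parseval's identity, all these $v$ together contribute at most $\mu/r$.

Now fix a set $\Lambda\subseteq[N]$ of size at least $N/2$, and let

$$f=\sum_{v:\ \Lambda(v)=\Lambda}\langle h,\chi_v\rangle\chi_v .$$

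For each $v$ in this sum and each $a\in\Lambda$, choose a shortest representation of $v_a$ as a sum of evaluations. These choices form a set $S(v)\subseteq\Lambda\times\mathbb F_2^M$ of size at most $pN$. By Lemma 3.2, a vector of $V$ is determined by its blocks in $\Lambda$. So the sets $S(v)$ are distinct.

We claim that any $p$ of these vectors, with repetitions allowed, sum to zero if and only if the symmetric difference of their sets is empty. If the difference is empty, then the sum vanishes on $\Lambda$, and so is zero by Lemma 3.2. Conversely, suppose that the sum is zero. In each position of $\Lambda$, the difference consists of at most $p^2$ points whose evaluations sum to zero. It is empty by (a).

Replace each $\chi_v$ in $f$ by the product of independent signs indexed by $S(v)$. The preceding two paragraphs show that this preserves the second and the $p$th moments. By (c), $\|f\|_p\le p^{pN/2}\|f\|_2$. Hölder's inequality gives

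$$\|f\|_2^2=\langle f,h\rangle\le p^{pN/2}\|f\|_2\,\mu^{1-1/p},$$

and hence $\|f\|_2^2\le p^{pN}\mu^{2-2/p}$.

There are at most $2^N$ sets $\Lambda$, and always $\hat\nu(v)\le1$. The lemma follows from (6). ■

### 4.2 The simple graph and its optimum

Let $b=\lfloor n/|\Gamma|\rfloor$ and $n'=b|\Gamma|$. By (5) and (6), $n/|\Gamma|\ge r\sqrt n$. So $b\ge r\log n$ and $n'\ge n/2$.

Take $b$ vertices with each label $x\in\Gamma$, and add $n-n'$ isolated vertices. Join two distinct vertices with labels $x$ and $y$ with probability $\nu(x+y)$, independently for all pairs. Call the resulting graph $G$.

Fix a set of $k$ vertices, and let $h(x)$ be the fraction of the vertices labelled $x$ that it contains. The mean $\mu$ of $h$ is at most $k/n'\le2/r$. By Lemma 4.1, the expected number of edges in the set is at most

$$\frac{bn'}2\Big(\frac\mu r+r^{1/p}\mu^{2-2/p}\Big)\le Z:=2bk\,r^{3/p-1}.$$

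By the Chernoff inequality, the set spans at least $6Z$ edges with probability at most $2^{-6Z}$. There are at most $n^k$ sets, and $Z\ge2k\log n$. Hence with probability at least $3/4$,

$$\mathrm{OPT}\le12\,bk\,r^{3/p-1}. \tag{9}$$

### 4.3 The semidefinite solution

Let $x_i$ denote the label of vertex $i$. On the $n'$ labelled vertices define

$$Q_{ij}=\big(\mathbb E_{v\in X}\,\chi_v(x_i+x_j)\big)^2 .$$

This matrix is the entrywise square of a Gram matrix, so it is positive semidefinite. Its entries lie in $[0,1]$, and its diagonal entries are 1. By orthogonality of characters each row sums to $n'/|X|$, which lies between 1 and $k$ by (6).

Let $I$ be the identity matrix, let $J$ be the all-ones matrix, and put $\alpha=\frac12r^{-1/p}$. Define

$$U=\frac k{n'}\big(\alpha Q+\gamma J+(1-\alpha-\gamma)I\big),\qquad \gamma=\frac{k-1-\alpha(n'/|X|-1)}{n'-1}.$$

We have $0\le\gamma\le k/n'\le2/r$, so the matrix in parentheses is a convex combination of $Q$, $J$ and $I$. Its diagonal entries are 1, and the choice of $\gamma$ makes its row sums equal to $k$. Extended by zeros on the isolated vertices, $U$ is feasible for (SDP).

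The matrix $U$ also satisfies all local constraints.

**Claim 4.1** *For every set $T$ of at most $r^{1/p}$ vertices there is a random vector $y\in\{0,1\}^T$ with $\mathbb E[y_iy_j]=U_{ij}$ for all $i,j\in T$.*

**Proof:** Let the support of $y$ be the pair $\{i,j\}$ with probability $U_{ij}$, the singleton $\{i\}$ with probability $U_{ii}-\sum_{j\in T\setminus\{i\}}U_{ij}$, and empty otherwise. The singleton probabilities are nonnegative because $|T|(\alpha+\gamma)\le1$. The probabilities of nonempty supports total at most $|T|k/n'\le1$. ■

It remains to compute the value of $U$. By Jensen's inequality and (7),

$$\mathbb E_{g\sim\nu}\big(\mathbb E_{v\in X}\chi_v(g)\big)^2\ge r^{-8/p}.$$

So, over the choice of $G$,

$$\mathbb E\sum_{\{i,j\}\in E}U_{ij}\ \ge\ \frac{\alpha k}{n'}\cdot\frac{n'(b-1)}2\,r^{-8/p}\ \ge\ \frac{bk}8\,r^{-9/p}.$$

The objective is a sum of independent random variables with values in $[0,1]$, and its mean tends to infinity with $r$. By Chebyshev's inequality, with probability at least $3/4$,

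$$\sum_{\{i,j\}\in E}U_{ij}\ge\frac{bk}{16}\,r^{-9/p}. \tag{10}$$

Some graph satisfies both (9) and (10). Its gap is at least $r^{1-12/p}/192\ge r^{1-13/p}$.

Given a small $\eta>0$, choose the power of two $p$ with $13/\eta\le p<26/\eta$. Then $d=O(\log\frac1\eta)$, and the exponent in (5) satisfies

$$\log(2\beta+2)=O(ds^2)=O(d^3\log^2d).$$

We have proved our main result.

**Theorem 4.1** *There is an absolute constant $c$ such that for every sufficiently small $\eta>0$ there is an $r_0(\eta)$ with the following property. If*

$$r_0(\eta)\le\frac nk\le n^{\epsilon(\eta)},\qquad\text{where}\quad\epsilon(\eta)=2^{-c(\log\frac1\eta)^3(\log\log\frac1\eta)^2},$$

*then $\mathrm{gap}(n,k)\ge(n/k)^{1-\eta}$. The bound remains true if we add to (SDP) every linear inequality that involves at most $(n/k)^{\eta/26}$ vertices and holds for all matrices $yy^{\top}$ with $y\in\{0,1\}^n$.*

For $k=\lfloor n^{1-\epsilon}\rfloor$ and large $n$ we have $n^\epsilon\le n/k\le n^{2\epsilon}$. Choosing $\eta$ with $\epsilon(\eta)=2\epsilon$ and using Corollary 2.1, we get bounds on both sides.

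**Corollary 4.1** *Fix a sufficiently small $\epsilon>0$ and let $k=\lfloor n^{1-\epsilon}\rfloor$. For all sufficiently large $n$,*

$$(n/k)^{1-\eta}\le\mathrm{gap}(n,k)\le128\,(n/k)^{1-\epsilon/3},$$

*where $\eta=2^{-(\log1/\epsilon)^{1/3-o(1)}}$ and the $o(1)$ term tends to zero with $\epsilon$.*

## References

[1] S. Arora, B. Barak, D. Steurer, "Subexponential algorithms for Unique Games and related problems", *Proc. 51st FOCS*, 2010.

[2] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, D. Steurer, "Making the long code shorter, with applications to the Unique Games Conjecture", arXiv:1111.0405.

[3] A. Bassa, P. Beelen, A. Garcia, H. Stichtenoth, "Towers of function fields over non-prime finite fields", *Moscow Mathematical Journal*, 15 (2015).

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan, "Detecting high log-densities: an $O(n^{1/4})$ approximation for densest k-subgraph", arXiv:1001.2891.

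[5] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou, "Polynomial integrality gaps for strong SDP relaxations of densest k-subgraph", arXiv:1110.1360.

[6] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, D. Zuckerman, "Optimal testing of Reed-Muller codes", arXiv:0910.0641.

[7] E. Chlamtáč, P. Manurangsi, "Sherali-Adams integrality gaps matching the log-density threshold", arXiv:1804.07842.

[8] U. Feige, G. Kortsarz, D. Peleg, "The dense k-subgraph problem", *Algorithmica*, 29 (2001).

[9] U. Feige, M. Seltser, "On the densest k-subgraph problem", technical report, The Weizmann Institute, 1997.

[10] C. Jones, A. Potechin, G. Rajendran, J. Xu, "Sum-of-squares lower bounds for densest k-subgraph", arXiv:2303.17506.

[11] S. Khot, N. Vishnoi, "The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$", *Proc. 46th FOCS*, 2005.

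[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] R. Pink, "Compactification of Drinfeld moduli spaces as moduli spaces of A-reciprocal maps and consequences for Drinfeld modular forms", *Journal of Algebraic Geometry*, 30 (2021).

[14] H. Randriambololona, "Asymptotically good binary linear codes with asymptotically good self-intersection spans", arXiv:1204.3057.

[15] H. Stichtenoth, *Algebraic Function Fields and Codes*, second edition, Springer, 2009.

[16] M. Tsfasman, S. Vlăduţ, T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov-Gilbert bound", *Mathematische Nachrichten*, 109 (1982).
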